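# A Short Proof of the Deconvolution Rates for a Mixed Measure

Claude

*Autonomous unpublished manuscript*

Abstract—**A distribution with a density part and finitely many atoms is observed through additive noise. We give a short, self-contained proof of the theorem of Filali and Sabre on the bias and variance of their two-window estimator of the density. The proof treats the two windows as a single symmetric random shift. For a density with bounded second derivative, it replaces their smoothing bias by its square. The variance bound is for an ordinary smooth, bounded noise density. Boundedness is used tacitly in the original proof, and we show that it cannot be omitted.**

Keywords: mixed measure; kernel estimate; deconvolution; double window

## I. INTRODUCTION

Let $X$ be a real random variable with law

$$d\mu=f(x)\,dx+\sum_{m=1}^{q}a_m\delta_{\lambda_m},\tag{1}$$

where the jump points $\lambda_m$ are distinct and the amplitudes $a_m$ are positive. The data $Y_1,\dots,Y_n$ are independent copies of $Y=X+\varepsilon$. The noise $\varepsilon$ is independent of $X$ and has a known density $h$. One wants to recover $f(x)$, even when $x$ is a jump point.

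Without atoms, the standard tool is the deconvolution kernel estimate of Stefanski and Carroll [2], studied by Carroll and Hall [3] and Fan [4]. Models with an atom are treated by van Es, Gugushvili and Spreij [5], [6] and by Lee et al. [7], who estimate the atom and subtract it. Mynbaev, Martins-Filho and Brown [8] estimate the jumps of an arbitrary law. Filali and Sabre [1] instead smooth the kernel estimate by a difference of two windows. This device goes back to Priestley's work on mixed spectra [9], and Sabre [10] used it for mixed measures without noise.

We reprove the main result of [1], its Theorem 1. The only earlier proof that we know is the one given there. It cuts the bias into three integrals, rescales the two outer ones and expands each of them. It then makes a second decomposition for the variance and refers to Fan for the underlying kernel estimates.

That proof already uses the cancellation of the two windows near the origin. Our starting point is that what remains is an *even probability density*. The estimator is therefore the kernel estimate averaged over a symmetric shift that is neither too small nor too large. One Taylor inequality bounds the bias, Jensen's inequality bounds the variance, and no integral has to be split. Symmetry also removes the first-order bias term retained in [1]. The two facts we need about the kernel estimate are classical [2], [4] (see [6] for the case of an atom), and we prove both.

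Section II contains the whole proof. Section III, which is not needed for it, applies the same two facts to the amplitudes.

## II. KERNEL ESTIMATION OF THE CONTINUOUS PART

Let $K$ be a bounded even probability density, nonincreasing on $[0,\infty)$, and put $K_b(y)=b^{-1}K(y/b)$. Write $\Phi_K$ and $\Phi_h$ for the characteristic functions of $K$ and $h$. As in [1], we assume throughout:

a) $\Phi_h$ has no zero;

b) $t\mapsto\Phi_K(t)/\Phi_h(t/b)$ belongs to $L^1\cap L^\infty$ for each $b>0$.

By b), $\Phi_K$ is integrable. We therefore take $K$ continuous, so that Fourier inversion holds at every point. For the variance we also assume:

c) $t^\beta\Phi_h(t)\to B$ as $t\to+\infty$, for some $\beta\ge1$ and $B\ne0$;

d) $h$ is bounded.

We then set

$$D=\frac{1}{(2\pi|B|)^2}\int|t|^{2\beta}|\Phi_K(t)|^2\,dt>0 .$$

Both c) and d) are implicit in Theorem 1 of [1]. Condition c) defines the constants $\beta$ and $B$ in its statement, and is written out in Theorem 3 of that paper. Condition d) is used in its proof, where $h$ is replaced by a constant under an integral. For $\beta>1$, d) follows from c), because $\Phi_h$ is then integrable. For $\beta=1$ the variance bound can fail without d), as Remark 2 shows.

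### A. The Kernel Estimate at an Arbitrary Point

For a positive bandwidth $b=b_n\to0$, let

$$\hat f_n(u)=\frac1{nb}\sum_{j=1}^nW_b\Big(\frac{u-Y_j}{b}\Big),\qquad W_b(z)=\frac1{2\pi}\int e^{-itz}\frac{\Phi_K(t)}{\Phi_h(t/b)}\,dt.\tag{2}$$

The function $W_b$ is real and bounded. Let $Z$ be a random variable with density $K$.

**Lemma 1** *For every real $u$,*

$$E\hat f_n(u)=Ef(u-bZ)+\sum_{m=1}^qa_mK_b(u-\lambda_m).$$

*Proof:* Since $Ee^{it\varepsilon/b}=\Phi_h(t/b)$, Fubini's theorem and Fourier inversion give

$$E\Big[\frac1bW_b\Big(\frac{u-X-\varepsilon}b\Big)\,\Big|\,X\Big]=\frac1{2\pi b}\int e^{-it(u-X)/b}\,\Phi_K(t)\,dt=K_b(u-X).$$

Now integrate with respect to (1). ∎

**Proposition 1** *Under c), $b^\beta W_b$ converges in $L^2$, as $b\to0$, to a function $w$ with $\|w\|_2^2=2\pi D<\infty$. If d) also holds, then*

$$\sup_u\operatorname{var}\hat f_n(u)\le\frac{2\pi\|h\|_\infty D+o(1)}{nb^{2\beta+1}}.$$

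*Proof:* The function $(1+|t|)^\beta|\Phi_h(t)|$ is even, continuous and positive, and tends to $|B|$ at infinity. It thus lies between two positive constants $c$ and $C$. For $b\le1$,

$$\Big|\frac{b^\beta\Phi_K(t)}{\Phi_h(t/b)}\Big|\le\frac{(b+|t|)^\beta}{c}\,|\Phi_K(t)|\le\frac Cc\,\Big|\frac{\Phi_K(t)}{\Phi_h(t)}\Big|,$$

and the right side is in $L^2$ by b). By c), the quotient on the left converges pointwise to a function of modulus $|t|^\beta|\Phi_K(t)|/|B|$. Dominated convergence and Plancherel's theorem give the first claim.

Let $p=h*\mu$ be the density of $Y$. By independence of the $Y_j$,

$$nb^{2\beta+1}\operatorname{var}\hat f_n(u)=\int\big(b^\beta W_b(z)\big)^2p(u-bz)\,dz-b^{2\beta+1}\big(E\hat f_n(u)\big)^2.\tag{3}$$

The second claim follows because $p\le\|h\|_\infty$. ∎

### B. The Two-Window Estimate Near the Jump Points

Let $U^{(1)}$ and $U^{(2)}$ be even probability densities that vanish outside $[-1,1]$. Let $M_1=M_n^{(1)}$ and $M_2=M_n^{(2)}$ be positive sequences with $M_i\to\infty$, $M_ib\to0$ and $M_2/M_1\to0$. Assume the matching condition of [1]:

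$$U^{(2)}(M_2v)=U^{(1)}(M_1v)\quad\text{for }|v|<1/M_1.\tag{4}$$

The estimator of [1] is

$$\hat g_n(x)=\int S_n(v)\hat f_n(x-v)\,dv,\qquad S_n(v)=\frac{M_2\big(U^{(2)}(M_2v)-U^{(1)}(M_1v)\big)}{1-M_2/M_1}.$$

**Theorem 1** *Fix any real number $x$.*

*1) If $f$ has a bounded second derivative and $\sigma^2=\int z^2K(z)\,dz<\infty$, then for all large $n$,*

$$|E\hat g_n(x)-f(x)|\le\frac{\|f''\|_\infty}{2}\Big(\frac1{M_2^2}+\sigma^2b^2\Big)+\frac1bK\Big(\frac1{bM_1}\Big)\sum_{m=1}^qa_m.$$

*2) If c) and d) hold, then*

$$\operatorname{var}\hat g_n(x)\le\frac{2\pi\|h\|_\infty D+o(1)}{nb^{2\beta+1}}.$$

*Proof:* Take $n$ so large that $M_2<M_1$ and that every $\lambda_m\neq x$ is at distance at least $2/M_2$ from $x$.

The function $S_n$ is even, has integral $1$, and vanishes for $|v|>1/M_2$. It vanishes for $|v|<1/M_1$ by (4). It is nonnegative for $|v|>1/M_1$, where the subtracted term is zero. Hence $S_n$ is the density of a symmetric random variable $V$ with

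$$1/M_1\le|V|\le1/M_2.\tag{5}$$

We take $V$ independent of $Z$.

1) Put $T=V+bZ$. Since $\hat f_n$ is bounded, we may average Lemma 1 over $u=x-V$:

$$E\hat g_n(x)=Ef(x-T)+\sum_{m=1}^qa_m\,EK_b(x-\lambda_m-V).$$

As $ET=0$, Taylor's inequality gives

$$|Ef(x-T)-f(x)|\le\tfrac12\|f''\|_\infty ET^2\le\tfrac12\|f''\|_\infty\big(M_2^{-2}+\sigma^2b^2\big).$$

By (5) and the choice of $n$, we have $|x-\lambda_m-V|\ge1/M_1$, whether or not $\lambda_m=x$. Monotonicity of $K$ then gives $0\le K_b(x-\lambda_m-V)\le K_b(1/M_1)$, which proves 1).

2) By Jensen's inequality for the probability density $S_n$,

$$\operatorname{var}\hat g_n(x)\le\int S_n(v)\operatorname{var}\hat f_n(x-v)\,dv\le\sup_u\operatorname{var}\hat f_n(u),$$

and Proposition 1 applies. ∎

This contains Theorem 1 of [1]. Indeed $M_2b\to0$, so the two bounds imply

$$E\hat g_n(x)-f(x)=O\Big(\frac1{M_2^2}\Big)+O\Big(\frac1bK\Big(\frac1{bM_1}\Big)\Big),\qquad \operatorname{var}\hat g_n(x)=O\Big(\frac{(1+\sum_ma_m)D}{nb^{2\beta+1}}\Big).$$

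The statement in [1] concerns $x$ in a neighborhood of the jump points and has the larger term $O(1/M_2)$ in place of $O(1/M_2^2)$. Its further conditions $b^{-1}K(1/(bM_1))\to0$ and $nb^{2\beta+1}\to\infty$ serve only to make the bounds tend to zero.

**Remark 1** The proof uses nothing about $V$ except symmetry and (5). It therefore also applies to $V=\pm b$ with equal probabilities, where $M_1=M_2=1/b$. Suppose that the hypotheses of both parts hold and that $K$ vanishes outside $[-1,1]$. Then $K(1)=0$, and the estimator $\frac12\big(\hat f_n(x-b)+\hat f_n(x+b)\big)$ has mean squared error $O(b^4+n^{-1}b^{-2\beta-1})$, even at a jump point.

**Remark 2** Condition d) cannot be omitted when $\beta=1$. Let $\varepsilon$ be the product of two independent standard Gaussian variables. Then $\Phi_h(t)=(1+t^2)^{-1/2}$, and

$$h(y)=\frac1\pi\int_0^\infty e^{-s^2/2-y^2/(2s^2)}\,\frac{ds}s\longrightarrow\infty\qquad(y\to0).$$

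Take $K$ infinitely differentiable with support $[-1,1]$, both windows uniform on $[-1,1]$, and $x=\lambda_1=0$.

Fix an integer $k\ge2$ and put $M_1=1/(kb)$, $M_2=1/(k^2b)$. The variable $V/b$ is uniform on $\{k\le|t|\le k^2\}$. So $\hat g_n$ is the estimator (2) with $K$ replaced by the density of $Z+V/b$. This kernel does not depend on $b$, satisfies b), and is bounded by $K(0)$. Lemma 1, identity (3) and the first claim of Proposition 1 apply to it, since they use neither monotonicity nor d). Write $\widetilde W_b$ and $\tilde w\ne0$ for the corresponding functions, and choose $R$ with $\int_{-R}^R\tilde w^2>0$.

By (3), the quantity $Q(k,b)=nb^3\operatorname{var}\hat g_n(0)$ depends only on $k$ and $b$. Since $p\ge a_1h$,

$$Q(k,b)\ge a_1\inf_{0<|y|\le Rb}h(y)\int_{-R}^R\big(b\widetilde W_b\big)^2-bK(0)^2\longrightarrow\infty\qquad(b\to0).$$

Now take $b_n=n^{-1/4}$, and let $k_n\to\infty$ so slowly that $k_n^2b_n\to0$ and $Q(k_n,b_n)\to\infty$. All the bandwidth conditions of [1] hold, including $nb_n^3\to\infty$ and $K(1/(b_nM_1))=0$. Yet the variance is not $O(1/(nb_n^3))$.

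## III. APPLICATION TO THE AMPLITUDES OF THE JUMPS

Put $a(x)=\mu(\{x\})$. The amplitude estimator of [1] is $\hat a_n(x)=b\hat f_n(x)/K(0)$, for any bandwidth $b=b_n\to0$. Related estimators are analysed in [6] and [8].

**Theorem 2** *Fix any real number $x$.*

*1) If $f$ is bounded, in particular if it is uniformly continuous, then $E\hat a_n(x)=a(x)+O(b)$.*

*2) If c) and d) hold and $h$ is continuous at each point $x-\lambda_m$, then*

$$\lim_{n\to\infty}nb^{2\beta-1}\operatorname{var}\hat a_n(x)=\frac{2\pi D}{K(0)^2}\Big(f*h(x)+\sum_{m=1}^qa_mh(x-\lambda_m)\Big).$$

*Proof:* 1) By Lemma 1,

$$K(0)\big(E\hat a_n(x)-a(x)\big)=b\,Ef(x-bZ)+\sum_{\lambda_m\ne x}a_mK\Big(\frac{x-\lambda_m}b\Big).$$

Every term is $O(b)$, because monotonicity gives $2|y|K(y)\le1$.

2) The quantity to be studied is the right side of (3) at $u=x$, divided by $K(0)^2$. Lemma 1 gives $0\le E\hat f_n(x)\le K(0)/b$, so the last term of (3) tends to zero. The function $f*h$ is continuous, since $f\in L^1$ and $h\in L^\infty$. Thus $p=f*h+\sum_ma_mh(\cdot-\lambda_m)$ is bounded and continuous at $x$. By Proposition 1, $(b^\beta W_b)^2\to w^2$ in $L^1$. The integral in (3) is therefore $\int w(z)^2p(x-bz)\,dz+o(1)$, which tends to $2\pi D\,p(x)$ by dominated convergence. ∎

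The constant in part 2) corrects the one printed in Theorem 3 of [1], which has $\Phi_h$ in place of $\Phi_K$ and lacks the factor $2\pi/K(0)^2$.

## IV. CONCLUSION

The two-window estimator averages the deconvolution estimate over a symmetric shift. The lower bound on the shift controls the atoms, its upper bound and symmetry control the smoothing bias, and averaging cannot raise the variance above its supremum. These three facts prove the theorem of Filali and Sabre: the bias bound, in a sharper form, when $f''$ is bounded, and the variance bound under c) and d).
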